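\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{fact}{Fact}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1.}}

\title{A Short Proof of the FairChain Security Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
FairChain, due to Aumayr, Avarikioti, Karakostas, Kreder, and Shastry, extends
a proof-of-work blockchain by recording workshares and uncles. Its security
theorem says that the resulting ledger of work objects is consistent, grows at
a predictable rate, and is fair.

We give a short proof with the original constants and in the original setting:
static difficulty, a longest-chain host that meets the Pass--Seeman--shelat
condition, and a recency window of $16k$ blocks, where $k$ is the common-prefix
parameter. A single deterministic lemma states that honest objects reach their
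final position quickly, and that other objects do so within a longer deadline
or never. Each property then follows in a few lines by counting the objects
mined in an interval of rounds. The proof covers the ledger both without and
with its last $k$ blocks. In the second case the consistent-length clause of
chain growth counts blocks, as it does in the original proof.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In a proof-of-work blockchain, a miner's share of the chain need not match its
share of the mining power, as selfish mining shows~\cite{ES18}.
FruitChains~\cite{PS17} restores the match by recording low-difficulty objects,
which survive when the block that carries them is orphaned.
FairChain~\cite{AAKKS} records such objects, called workshares, together with
uncle blocks, and uses them to split rewards. The main theorem of Aumayr et
al.~\cite[Theorem~1]{AAKKS} is that the sequence of recorded objects satisfies
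consistency, chain growth, and fairness.

Their proof, adapted from~\cite{PS17}, has five stages: freshness, consistency,
a lower bound on growth, an upper bound on growth, and fairness. Each of the
last four has its own concentration estimate, and the stages convert repeatedly
between block heights, object positions, and rounds. Fairness draws on three
earlier stages, because it locates a segment of the ledger by the rounds in
which its blocks were first adopted.

This paper converts from heights to rounds once. Let $P_r$ be the part of the
ledger that no honest party changes from round $r$ on, and let $\tau$ be a time
in which the chain is sure to grow by $k$ blocks. We show that \emph{an honest
object enters $P_r$ within $3\tau$ rounds of being mined, and any other object
enters within $19\tau$ rounds or disappears for good}. No count after this
lemma involves blocks or forks. Consistency and growth hold because few objects
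are young enough to be unsettled. Fairness holds because the ledger is nearly
sorted by mining time: a segment contains all honest objects mined well after
its oldest object and well before its youngest.

\mypar{Summary of Contributions and Roadmap}
Sections~\ref{sec:model} and~\ref{sec:protocol} recall the static-difficulty
model and the protocol. The contributions are as follows.
\begin{itemize}
  \item We prove the security theorem with its original constants, for a
    longest-chain host in compliant environments and a recency window of $16k$
    blocks (Section~\ref{sec:analysis}). Besides the Chernoff bound and routine
    random-oracle facts, we import only the security of Nakamoto's
    protocol~\cite{PSS17}, which the original proof also imports.
  \item We explain how the argument avoids two estimates of~\cite{AAKKS} that
    fail as written. We also show why consistent length must count blocks when
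    unconfirmed blocks are kept in the ledger (Section~\ref{sec:discussion}).
\end{itemize}

\section{Model and Notation}\label{sec:model}

We use the model of the analysis in~\cite{AAKKS}, which comes
from~\cite{GKL15,PSS17,PS17}. Table~\ref{tab:notation} lists the notation.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
$\kappa$;\ \ $k=\omega(\log\kappa)$ & security parameter; common-prefix parameter\\
$n$;\ \ $\rho$;\ \ $\Delta$ & number of parties; corrupted fraction; network delay\\
$p\le p_f$ & chance that a query yields a block, resp.\ a work object\\
$q=p_f/p$;\ \ $f=np_f$ \quad & expected objects per block, resp.\ per round\\
$|C|$ & height of the tip of chain $C$ (genesis has height $0$)\\
$C[{:}h]$;\ \ $C[{:}{-}k]$ & prefix up to height $h$, resp.\ $\max\{0,|C|-k\}$\\
$\preceq$ & is a prefix of\\
\bottomrule
\end{tabular}
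\end{table}

\subsection{Execution Model}

An execution has polynomially many rounds. In each round at most $\rho n$
adaptively chosen parties are corrupted. Each party has one mining query to a
random oracle per round, and the adversary makes those of the corrupted
parties.\footnote{The pseudocode of~\cite{AAKKS} batches several queries, but
its analysis counts one trial per party and round, as in~\cite{PSS17,PS17}.
This is what the rates $np$ and $np_f$ express.} Verifying a hash is free. A
message diffused by an honest party in round $r$ is known to every party that
is honest in round $r+\Delta$ or later. An \emph{honest chain} (or
\emph{ledger}) \emph{at round $r$} is one held at the end of round $r$ by a
party honest in that round. An object is \emph{honest} if its miner was honest
when mining it. Genesis counts as an honest block mined in round $0$.

\mypar{Compliance}
Put $\alpha=1-(1-p)^{(1-\rho)n}$, $\beta=\rho np$, and
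$\gamma=\alpha/(1+\Delta\alpha)$. A polynomial-time adversary and environment
are \emph{compliant} if they obey the rules above and
$\alpha(1-2(\Delta+1)\alpha)\ge\lambda\beta$ for some constant $\lambda>1$.

\begin{fact}\label{fact:rates}
Compliance implies $\rho\le 1/2$, $np\le 2\gamma$, and $np(\Delta+1)\le 1$.
\end{fact}
\begin{proof}
The first claim follows from $\rho np=\beta\le\alpha\le(1-\rho)np$. Compliance
forces $2(\Delta+1)\alpha\le1$, so
$(1-\rho)np\le-\ln(1-\alpha)\le\alpha/(1-\alpha)\le\alpha(1+2\alpha)$. Adding
$\beta\le\alpha(1-2(\Delta+1)\alpha)$ gives
$np\le2\alpha(1-\Delta\alpha)\le2\gamma\le2\alpha\le1/(\Delta+1)$.\qed
\end{proof}

\mypar{The host chain}
We use the theorem of Pass, Seeman, and shelat~\cite{PSS17}, in the form for
blocks that is also used in~\cite{PS17,AAKKS}.

\begin{fact}[Security of Nakamoto's protocol]\label{fact:host}
Fix a constant $0<\eta<1$. In compliant environments, except with negligible
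probability, the following hold for all $T\ge k$ and all honest chains $C$ at
round $r$ and $C'$ at round $r'\ge r$.
\begin{description}
  \item[(H1)] $C[{:}{-}k]\preceq C'$.
  \item[(H2)] If $r'-r\ge T/((1-\eta)\gamma)$, then $|C'|\ge|C|+T$.
  \item[(H3)] If $r'-r\le T/((1+\eta)np)$, then $|C'|\le|C|+T$.
  \item[(H4)] If $r'-r\ge\Delta$, then $|C'|\ge|C|$.
  \item[(H5)] Any $k$ consecutive blocks of $C$ include an honest block.
\end{description}
\end{fact}

\subsection{Property Definitions}

A ledger is a sequence of work objects, and $|L|$ is the number of objects in
$L$. Each property must hold, except with negligible probability, for all
$T\ge T_0$ and all honest ledgers $L$ at round $r$ and $L'$ at round $r+t$,
$t\ge0$.

\begin{definition}[$T_0$-consistency]
$L$ without its last $T$ objects is a prefix of $L'$.
\end{definition}

\begin{definition}[$(T_0,g_0,g_1)$-chain growth]
If $t\ge T/g_0$ then $|L'|-|L|\ge T$, and if $t\le T/g_1$ then $|L'|-|L|\le T$.
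Moreover (\emph{consistent length}), if $t\ge\Delta$ then $L'$ is at least as
long as $L$.
\end{definition}

Let $0<\phi\le1-\rho$ be a constant. A \emph{$\phi$-fraction selection} $S$
picks $\lceil\phi n\rceil$ honest parties in each round. It may be adaptive,
but it picks them before their queries are answered.\footnote{This is implicit
in the Chernoff bounds of~\cite{AAKKS}. With hindsight, a selection could pick
only parties whose queries fail.} An \emph{$S$-object} is one mined by a party
in a round in which $S$ picked that party.

\begin{definition}[$(T_0,\delta)$-fairness]
Fix any $\phi$ and any $\phi$-fraction selection $S$. Every segment of $T$
consecutive objects of $L$ contains at least $(1-\delta)\phi T$ compatible
$S$-objects. Here an object is \emph{compatible} if, in the round it was mined,
its miner's ledger extended the part of $L$ before the segment.
\end{definition}

\section{The FairChain Protocol}\label{sec:protocol}

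We recall the parts of the protocol~\cite[Section~3]{AAKKS} that the theorem
concerns. The recency window is $Rk$ blocks, as in the analysis
of~\cite[Section~4]{AAKKS}.

\mypar{Blocks and workshares}
A \emph{work object} is a header whose hash meets the workshare threshold. It
is a \emph{block} if the hash also meets the block threshold. The header
contains the hash of a \emph{parent} block and a collision-resistant digest of
a list of objects. A chain \emph{records}, at height $\ell\ge1$, its block of
that height and the objects which that block lists. An \emph{uncle} of a chain
is a listed block that is off the chain and whose $k$-th ancestor (genesis, if
it has fewer) is on the chain.

\mypar{Validity}
No object may be recorded twice. Subject to this, the block of $C$ at height
$\ell$ may list an object exactly when the object's parent has height in
$[\ell-Rk,\ell-1]$ and is a block or an uncle of $C[{:}\ell]$.

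\mypar{Main protocol}
In each round an honest party adopts the longest valid chain it knows and mines
on the tip. It lists every object it has seen that validity allows, including
the blocks of other chains. If it finds a block, it appends it. It then
diffuses its chain and any new object. The lists are only payload for the host,
so Fact~\ref{fact:host} applies to the chains of blocks, as
in~\cite{AAKKS,PS17}.

\mypar{Ledger extraction}
The \emph{full ledger} of $C$ consists of the objects that $C$ records, ordered
by height, with any fixed rule within a height. The \emph{confirmed ledger} of
$C$ is the full ledger of $C[{:}{-}k]$. The proof in~\cite{AAKKS} treats the
former, while the extraction algorithm there drops the last $k$ blocks. Fix
either convention.

\section{Theoretical Analysis}\label{sec:analysis}

We state the theorem, discard one event of negligible probability, and prove
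the settlement lemma. The three properties are then read off from it.

\subsection{Main Theorem}

\begin{theorem}[Security of FairChain~\cite{AAKKS}]\label{thm:main}
Let $0<\delta<1$ be a constant and $0<p\le p_f$. Set $R=16$, $k_f=2qRk$, and
$T_0=5k_f/\delta$. In compliant environments, both the confirmed and the full
ledger of FairChain with recency window $Rk$ satisfy
\begin{enumerate}
  \item[(i)] $k_f$-consistency;
  \item[(ii)] $(T_0,g_0,g_1)$-chain growth, where
    $g_0=(1-\delta)(1-\rho)np_f$ and $g_1=(1+\delta)np_f$;
  \item[(iii)] $(T_0,\delta)$-fairness.
\end{enumerate}
For the full ledger, the consistent-length clause of (ii) counts blocks. All
other lengths count objects.
\end{theorem}

Put $\epsilon=\delta/5$ and $\tau=\lceil2.1k/(np)\rceil$. We may assume
$k\ge6$. Since $np\le1$, we have $2.1qk\le f\tau\le(2.1k+1)q$. Hence, for every
$T\ge T_0$,
\begin{equation}\label{eq:scale}
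  14f\tau\le 32qk=k_f\le\epsilon T .
\end{equation}

\subsection{Typical Executions}

Fix a selection $S$. For an interval $I$ of rounds, let $N(I)$, $N_A(I)$,
$N_H(I)$, and $N_S(I)$ count all objects, adversarial objects, honest objects,
and $S$-objects mined in $I$. We assume three things from now on. Each fails
with negligible probability.

First, Fact~\ref{fact:host} holds with $\eta=1/21$. By Fact~\ref{fact:rates},
(H2) then gives growth of at least $jk$ blocks over $j\tau$ or more rounds, for
each integer $j\ge1$. Likewise (H3) gives growth of at most $k$ blocks over at
most $\Delta$ rounds.

Second, honest queries are fresh, no hash or digest collision is found, and no
hash value is guessed before it is queried. Thus no object is mined before its
ancestors, or recorded in an honest chain before it is mined. Also, the chain
ending at an honest block is an honest chain at the round in which that block
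was mined.

Third, for every interval $I$,
\begin{equation}\label{eq:upper}
  N(I)\le(1+\epsilon)f\max\{|I|,\tau\},\qquad
  N_A(I)\le(1+\epsilon)\tfrac f2\max\{|I|,\tau\},
\end{equation}
and for every interval $I$ of at least $\tau$ rounds of the execution,
\begin{equation}\label{eq:lower}
  N_H(I)\ge(1-\epsilon)(1-\rho)f|I|,\qquad N_S(I)\ge(1-\epsilon)\phi f|I| .
\end{equation}
Indeed, a round has at most $n$ queries, of which at most $n/2$ are
adversarial, at least $(1-\rho)n$ are honest, and at least $\phi n$ are
selected. The type of a query is fixed before it is answered, so each count is
stochastically bounded, in the required direction, by a binomial variable with
success probability $p_f$. As $f\tau\ge2k$, the Chernoff bound gives failure
probability $e^{-\Omega(k)}$ for each of the polynomially many intervals.

The rest of the proof is deterministic.

\subsection{Work Object Settlement}

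Let $P_r$ be the longest common prefix of all honest ledgers at rounds $\ge r$.
It contains no object mined after round $r$.

\begin{lemma}[Settlement]\label{lem:settle}
Let $x$ be an object mined in round $t$, and let $r$ be a round of the
execution. Then $x\in P_r$ in each of the following cases:
\begin{enumerate}
  \item[(a)] $r\ge t+3\tau$ and $x$ is honest;
  \item[(b)] $r\ge t+19\tau$ and $x$ is in some honest ledger at a round
    $\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that some honest chain at a round $\le r-j\tau$ has length $h$. By
(H2), all honest chains at rounds $\ge r$ have length at least $h+jk$. By (H1),
they agree up to height $h+(j-1)k$, and this part excludes their last $k$
blocks. So
\begin{equation}\label{eq:final}
  \text{whatever one of them records at a height $\le h+(j-1)k$ is in $P_r$.}
\end{equation}
It remains to bound the height at which $x$ is recorded.

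(a) Let $C_0$ be the chain of the miner of $x$ at round $t$, let $h=|C_0|$, and
let $C$ be an honest chain at round $r$. Then $|C|\ge h+3k$, so by (H5) $C$ has
an honest block $B$ at a height $\ell\in(h+k,h+2k]$. If $B$ was mined in round
$s$, then $C[{:}\ell]$ is an honest chain at round $s$. Since $\ell>h+k$, (H1)
rules out $s\le t$ and (H3) rules out $t<s\le t+\Delta$. So the miner of $B$
had received $x$ and $C_0$, and $C_0[{:}{-}k]\preceq C[{:}\ell]$ by (H1).

Consider the blocks of $C_0$ that are not on $C$, in order of height, and then
$x$. Each has its parent on $C_0$, at a height in
$[h-k,h]\subseteq[\ell-3k,\ell-1]$. That parent is either on $C[{:}\ell]$ or
earlier in our sequence. In the second case it is an uncle once it is listed,
because its $k$-th ancestor lies on $C_0[{:}{-}k]$. By induction, each member
of the sequence is recorded below $B$ or is listed by $B$. Thus $C$ records $x$
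at a height $\le h+2k$, and \eqref{eq:final} applies with $j=3$.

(b) Let $C$ be an honest chain at a round $\ge r$ that records $x$ at height
$\ell$. The parent of $x$ is a block or an uncle of $C$ of height at least
$\ell-16k$. So $x$ has an ancestor on $C$ of height at least $\ell-17k$ and, by
(H5), an honest ancestor on $C$ of height $h\ge\ell-18k$. This ancestor was
mined by round $t$, so $C[{:}h]$ is an honest chain at a round $\le t$. Now
\eqref{eq:final} applies with $j=19$.\qed
\end{proof}

\subsection{Work Object Consistency}

Let $L$ be an honest ledger at round $r$. By Lemma~\ref{lem:settle}, an object
of $L$ outside $P_r$ was either mined in $(r-3\tau,r]$, or mined by the
adversary in $(r-19\tau,r-3\tau]$. By \eqref{eq:upper}, \eqref{eq:scale}, and
$\epsilon<1/5$,
\begin{equation}\label{eq:backlog}
  |L|-|P_r|\le(1+\epsilon)(3+8)f\tau\le14f\tau\le k_f .
\end{equation}
All honest ledgers at rounds $\ge r$ extend $P_r$, which proves (i).

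\subsection{Work Object Growth}

Let $L$ and $L'$ be honest ledgers at rounds $r$ and $r+t$, and let $T\ge T_0$.
Both ledgers extend $P_r$.

\mypar{Consistent length}
For blocks this is (H4). For confirmed ledgers, (H1) and (H4) show that the
underlying chains satisfy $C[{:}{-}k]\preceq C'[{:}{-}k]$ when $t\ge\Delta$, so
$L\preceq L'$.

\mypar{Lower bound}
Let $t\ge T/g_0$. Then $(1-\rho)ft\ge(1+5\epsilon)T$, and $t\ge4\tau$ by
\eqref{eq:scale}. The honest objects mined in $(r,r+t-3\tau]$ are outside
$P_r$, and they are in $L'$ by Lemma~\ref{lem:settle}(a). By \eqref{eq:lower},
\eqref{eq:backlog}, and \eqref{eq:scale},
\[
  |L'|-|L|\ge(1-\epsilon)(1-\rho)f(t-3\tau)-k_f
  \ge(1-\epsilon)(1+5\epsilon)T-2\epsilon T\ge T .
\]

\mypar{Upper bound}
Let $t\le T/g_1$. Then $ft\le T/(1+\delta)\le(1-2.5\epsilon)T$. By
Lemma~\ref{lem:settle}(b), the objects of $L'$ outside $P_r$ were mined in
$(r-19\tau,r+t]$. By \eqref{eq:upper} and \eqref{eq:scale},
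\[
  |L'|-|L|\le(1+\epsilon)(ft+19f\tau)\le(1+\epsilon)(1-\epsilon)T\le T .
\]
This proves (ii).

\subsection{Work Object Fairness}

Take a segment of $T\ge T_0$ consecutive objects of an honest ledger $L$ at
round $r$. Let $x$ and $z$ be objects of the segment that were mined earliest
and latest, in rounds $a\le b\le r$. Let $J$ be the set of rounds $s$ with
$a+19\tau<s<b-3\tau$.

Let $y$ be an $S$-object mined in a round $s\in J$. By
Lemma~\ref{lem:settle}(b), $P_{s-1}$ contains $x$ but not $y$. By
Lemma~\ref{lem:settle}(a), $P_{b-1}$ contains $y$ but not $z$. Both are
prefixes of $L$, so $y$ lies between $x$ and $z$, hence in the segment. It is
compatible, because its miner's ledger extended $P_{s-1}$, which contains $L$
up to $x$.

It remains to count these objects. We have $T\le N([a,b])$ and
$f\tau\le T/70$, so \eqref{eq:upper} gives $f(b-a+1)\ge(1-\epsilon)T$. The
interval $J$ omits at most $22\tau+2\le24\tau$ rounds of $[a,b]$. Hence
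$f|J|\ge(1-3\epsilon)T\ge f\tau$ by \eqref{eq:scale}, and \eqref{eq:lower}
gives
\[
  N_S(J)\ge(1-\epsilon)(1-3\epsilon)\phi T\ge(1-\delta)\phi T .
\]
This proves (iii), and with it Theorem~\ref{thm:main}.\qed

\section{Discussion}\label{sec:discussion}

\mypar{Why two deadlines}
In~\cite[Sections~4.4 and~4.5]{AAKKS}, the time needed to add $(R+2)k$ blocks
is bounded by about $(R+2)k/(np)$, using the upper bound on chain growth. An
upper bound on time requires a lower bound on growth. If $\rho$ is near $1/2$
and the adversary withholds its blocks, the chain grows at a rate of only about
$np/2$. Counting all objects mined in that time then gives about $36qk$, which
exceeds $k_f=32qk$. Inequality~\eqref{eq:backlog} recovers the stated constant,
because only adversarial objects can stay unsettled for so long.

\mypar{The recency window}
The freshness estimate in~\cite[Section~4.2]{AAKKS} uses
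$(1+\delta)(16k+1)\le16k$, which does not hold. Lemma~\ref{lem:settle}(a) needs
only $3k$ of the $16k$ blocks of the window, uncles included.

\mypar{Consistent length}
The original proof takes this clause directly from the host, where it counts
blocks. For the full ledger it cannot count objects. Fix compliant constant
parameters with $\rho>0$ and $q>1$. With constant probability, the first honest
block lists two workshares, and the adversary mines two empty blocks on top of
genesis while no further honest block appears. If it publishes them $\Delta$
rounds after the honest block, an honest full ledger shrinks from three objects
to two. For the confirmed ledger, Theorem~\ref{thm:main} gives the clause in
objects.

\mypar{Rewards}
Theorem~\ref{thm:main} concerns which objects are recorded, and in what order.
The equilibrium argument and the evaluation of proportional reward splitting
in~\cite{AAKKS} are separate from it, and we do not revisit them.

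\section{Related Work}

The protocol and Theorem~\ref{thm:main} are due to Aumayr et al.~\cite{AAKKS},
who adapt the theorem and proof of Pass and Shi~\cite{PS17}. Two ideas in
Lemma~\ref{lem:settle} come from those proofs. Part~(a) is a form of their
freshness argument, in which an honest block picks up an honest object before
it expires. Part~(b) uses their device of dating an object by walking back to
an honest block through recency and chain quality. What we add is to state both
as deadlines for the same prefix $P_r$, to count the two deadlines at different
mining rates, and to locate a segment by its oldest and youngest objects. As a
result, the walk back is done once, and fairness depends on neither the
consistency nor the growth of the object ledger.

Collecting all concentration bounds in one typical execution is the method of
Garay, Kiayias, and Leonardos~\cite{GKL15}. Wang et al.~\cite{WMYKV21} and
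Fitzi et al.~\cite{Minotaur} combine it with freshness to prove fairness for
variants of FruitChains. They too compare the work done in two nested intervals
of rounds. Their results allow variable mining power, which we do not treat.
They measure recency and fairness windows in time, whereas
Theorem~\ref{thm:main} measures them in blocks and objects.

\end{document}
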